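# Revising Deep Random Threshold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Theory revision rests on the premise that a concept too complex to be learned from scratch may still be identified from a good approximation. We establish this for deep, fully connected networks of random majority gates. Let the network have width $n$ and $N$ wires, and let an edit add a literal, delete a literal, or move a threshold by one. For almost every initial network, every target within $d\le\sqrt n/\ln^{10}N$ edits can be identified exactly, with high probability and in time polynomial in $N$. The algorithm observes only the output bit. It uses $O(d\log n\log N)$ membership queries and proper equivalence queries with uniformly random counterexamples. Polynomially many membership queries, uniform examples, or statistical queries also suffice on their own.

For statistical queries under the uniform distribution, the radius is optimal up to a polylogarithmic factor. If the depth is $\omega(\log n)$, then targets within $\omega(\sqrt n\log N)$ edits cannot even be weakly learned with polynomially many queries of inverse polynomial tolerance.

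## 1 Introduction

In theory revision the learner is handed an initial representation that is a few edits away from the target. It should find the target at a cost in queries or examples that is polynomial in the number of edits and polylogarithmic in the size of the representation. Mooney [17] showed by counting that few examples suffice in the PAC model. The difficulty is computational, since a representation of size $N$ can have $N^{\Theta(d)}$ revisions at distance $d$.

Polynomial-time revision algorithms are known, under various revision operators, for restricted DNF and Horn formulas, read-once formulas and parities [13, 14]. Sloan, Szörényi and Turán [19], motivated by neural nets, revise a single Boolean threshold function of $n$ variables with $O(d\log n)$ queries. All these classes can also be learned from scratch in polynomial time. Thus the initial concept saves queries, but it is not what makes learning possible.

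Deep threshold networks are a natural class on which to ask for more. Das, Gollapudi, Kumar and Panigrahy [9] proved that random networks of sign gates with superlogarithmic depth are hard to learn from statistical queries; see also [1]. Positive results for random networks cover, for example, approximation at small depth [8], and sparse generative networks whose whole output layer is visible [4]. Closest to our question is the work of Dayi and Chen [10]. They recover a rank-one perturbation of a known two-layer network on Gaussian inputs, and separate this task from learning from scratch.

In this paper we revise fully connected networks of the gates studied in [19]. The initial network has $L$ hidden layers of width $n$, one output gate, and $N$ wires. Each gate takes the majority of a random set of literals over the preceding layer. The edits may be chosen by an adversary who has seen the network, and they may be spread over all layers or concentrated in one gate.

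Our main result (Theorem 6) says that for almost every such network, all targets at distance $d\le\sqrt n/\ln^{10}N$ can be identified exactly in randomized polynomial time. This takes $O(d\log n\log N)$ membership and proper equivalence queries, with uniformly random counterexamples. The depth enters the query bound only through $\log N$, and it may be any polynomial in $n$. Variants of the algorithm use only membership queries, only uniform examples, or only statistical queries.

In the other direction, consider depth $\omega(\log n)$ and distance $\omega(\sqrt n\log N)$. Here statistical query algorithms cannot efficiently do noticeably better than guessing on uniform inputs, even though they know the initial network (Theorem 13). So in the statistical query model the radius within which an initial network makes learning possible is $\sqrt n$, up to a polylogarithmic factor.

Apart from the bound on $d$, our setting is more restrictive than that of [19] in three ways.

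- The initial network is random. Some assumption is to be expected, since a worst-case network can evaluate a pseudorandom function whose key is set by the edits.
- Moving a threshold by $k$ costs $k$ edits. Section 5 shows that the statistical query radius is otherwise only logarithmic.
- Counterexamples are random, as in the model of Angluin and Dohrn [3].

The algorithm tests a hidden gate on inputs for which that gate is close to its threshold and decides the output. This is the idea of path sensitization from circuit testing [18]. The tests give noisy one-bit measurements of the change in the gate. We decode them with shrinking windows, following the adaptive scheme of Baraniuk et al. [5] and the uniform dithering of [12]. The main work is to show that suitable tests exist, are nearly unbiased, and are rarely disturbed by the other edits, for all targets at once. For this we prove a local limit theorem for typical projections, in the spirit of Diaconis and Freedman [11], with a very small failure probability (Lemma 11).

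**Organization of paper.** Section 2 defines the model and a regularity condition on networks. Section 3 gives the algorithm and analyzes it for regular networks. Section 4 proves that almost every network is regular. Section 5 contains the lower bounds and an open problem.

## 2 Preliminaries

Truth values are $\pm1$, and for $u\in\{\pm1\}^n$ we write $\bar u=(1,u)$. For a set $U$ of literals over $u$, the *Boolean threshold function* $\mathrm{TH}^t_U$ is true iff at least $t$ literals of $U$ are true. It is the sign of the *form*
$$\langle w,u\rangle+|U|-2t+1,\qquad\text{where } w_j=\mathbf 1(u_j\in U)-\mathbf 1(\neg u_j\in U).$$
The form takes only odd values. A *majority gate* has $|U|$ odd and $t=(|U|+1)/2$, so its form is $\langle w,u\rangle$.

A *network* has $n$ inputs, $L\ge1$ layers of $n$ *hidden* gates each, and one output gate, denoted $\mathrm{out}$. Every gate is a Boolean threshold function of the preceding layer. We put $N=n^2L+n$.

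In a *random majority network* each gate $g$ is the majority of an independent, uniformly random set of literals of odd size. We call its weight vector $w_g$ a *random row*. Thus a random row is the difference of two independent uniform vectors in $\{0,1\}^n$, conditioned on having odd support. The conditioning at most doubles the probability of any event, and it does not affect the joint law of any $n-1$ coordinates. *Almost every* means with probability $1-o(1)$ as $n\to\infty$.

Throughout, we use
$$\lambda=\ln^2N,\qquad D=\sqrt n/\lambda^5,\qquad \gamma=2/\sqrt{\pi n},\qquad J=\lceil\ln n\rceil,$$
and we assume that $n$ is large and $D\ge1$. We have not optimized the exponent in $D$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Asymptotic notation is uniform in all parameters, and $a\sim b$ means $a=(1+o(1))b$. Inputs $x$ are uniform on $\{\pm1\}^n$ unless stated otherwise.

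### 2.1 Revision

An *edit* adds a literal over the preceding layer to a gate, deletes a literal from a gate, or changes a threshold by one. The least number of edits turning the initial majority network $\varphi$ into the target network $\psi$ is $\mathrm{dist}(\varphi,\psi)$.

Each edit changes the coefficients of one form by a vector of $\ell_1$-norm 2. Let
$$\Lambda_r=\{s\in\mathbb Z^{n+1}:\ \|s\|_1\text{ is even and at most } r\}.$$
If $\mathrm{dist}(\varphi,\psi)\le d$, then gate $g$ of $\psi$ has form $\langle w_g,u\rangle+\langle s_g,\bar u\rangle$, where $s_g\in\Lambda_{2d}$ and $\sum_g\|s_g\|_1\le2d$. A representation of the gate can be read off from $s_g$.

A membership query $\mathrm{MQ}(x)$ returns $\psi(x)$. An equivalence query $\mathrm{EQ}(\varphi')$ either confirms that $\varphi'\equiv\psi$ or returns a uniformly random input on which they differ [2, 3]. Our equivalence queries are *proper*: $\varphi'$ is a network of the same width and depth. A *statistical query* [16] is a function $F:\{\pm1\}^{n+1}\to[-1,1]$. It is answered by $\mathbb E\,F(x,\psi(x))$, up to an additive error bounded by the *tolerance*.

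### 2.2 Tests and regular networks

For a set $S$ of hidden gates, the *$S$-run* on $x$ is the computation of $\varphi$ in which the outputs of the gates in $S$ are negated. Let $z^S_g(x)$ be the value of the form of $g$ in this run, and put $z_g=z_g^\emptyset$. Let $u_g(x)$ be the vector entering $g$ in the $\emptyset$-run. For a guess $s$ at $s_g$, put
$$y_{g,s}(x)=z_g(x)+\langle s,\bar u_g(x)\rangle .$$

The following notions depend on $\psi$ only through $s_{\rm out}$, which the algorithm finds first. A gate is *dead* if it lies in layer $L$ and has weight zero in the output gate of $\psi$. All other gates are *live*. For hidden $g$, let $P_g$ be the set of inputs $x$ such that

- $|y_{{\rm out},s_{\rm out}}(x)|=1$, and
- the output gate of $\psi$ takes different values on the last hidden layers of the $\emptyset$-run and the $\{g\}$-run.

Let $P_{\rm out}=\{\pm1\}^n$. For even $H\ge 2$, define the *test set*
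$$T(g,s,H)=\{x\in P_g:\ |y_{g,s}(x)|<H\}.$$

Put $K=40$, and let $[X]$ denote $X$ clipped to the interval $[-K,K]$. We call $\varphi$ *regular* if conditions (R1)–(R5) below hold for all $s_{\rm out},s,e,f\in\Lambda_{8D}$ with $f\ne0$, all live $g$, and all even $H$ with $2\le H\le\lambda D$. Here $\Pr_T$ refers to the uniform distribution on $T=T(g,s,H)$. The values $k$ and $k_{g'}$ are odd integers of absolute value at most $\lambda D$.

**(R1)** If $S$ is a set of at most $J$ hidden gates and $S'$ is a set of at most $2J$ gates, then
$$\Pr[z^S_{g'}=k_{g'}\text{ for all }g'\in S']\le(2\gamma)^{|S'|}.$$

**(R2)** $\Pr[T]\sim H\gamma$ if $g=\rm out$, and $\Pr[T]\sim H\gamma^2$ if $g$ is hidden.

**(R3)** $\Pr_T[z^S_{g'}=k]\le2\gamma$ for every hidden $g'\ne g$, where $S=\emptyset$ or, if $g$ is hidden, $S=\{g\}$.

**(R4)** If $|k|<H$ and the event $E$ prescribes the values of $\langle e,\bar u_g\rangle$ and $\langle f,\bar u_g\rangle$, then
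$$\Pr\nolimits_T[y_{g,s}=k\text{ and }E]=(1+o(1))\Pr[E]/H+O(n^{-9}).$$

**(R5)** Let $R$ be a positive integer with $\|e\|_2\le R\le8D$, and let $X=\langle e,\bar u\rangle/R$ and $Y=\langle f,\bar u\rangle/\|f\|_2$. Each of the functions
$$[X][Y],\qquad (|Y|-K)_+,\qquad \min(1,|Y|)$$
has the same expectation, up to $o(1)$, for $u=u_g(x)$ as for uniform $u$.

The error terms in this definition are the ones supplied by the proof of the next proposition, which is given in Section 4.

**Proposition 1** *Almost every majority network with $D\ge1$ is regular.*

## 3 Revising threshold networks: Algorithm

In this section $\varphi$ is regular and $\mathrm{dist}(\varphi,\psi)\le d$, where $d$ is an integer with $1\le d\le D$. The algorithm is not given $d$.

Procedure ReviseNetwork first repairs the output gate. It then counts how often each hidden gate is near its threshold on a counterexample. A gate with a large count is examined by Check and, if necessary, corrected by Repair. We write $z'_g(x)$ for the value of the form of $g$ when the current hypothesis $\varphi'$ is run on $x$. We put $\tau=\lceil C\ln N\rceil$ for a sufficiently large $C$.

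**Algorithm 1** ReviseNetwork$(\varphi)$

```
1: φ' := φ with the output gate changed by Repair(out)
2: Mark the output gate and the dead gates
3: count(g,r) := 0 for all g and all powers of two r with 2 ≤ r ≤ 4D
4: while EQ(φ') returns a counterexample x do
5:    Increment count(g,r) for all unmarked g and all r ≥ |z'_g(x)|
6:    for all unmarked g with count(g,r) ≥ τr for some r do
7:       Mark g
8:       if Check(g,0) rejects then change g in φ' by Repair(g)
9: return φ'
```

The subroutines draw independent uniform elements of test sets. By (R2), rejection sampling does this in $O(n)$ expected trials and without queries. For a test $x$, one membership query gives the *reading*
$$b_g(x)=\begin{cases}\psi(x)&\text{if } g={\rm out},\\ \psi(x)\cdot\operatorname{sgn}y_{{\rm out},s_{\rm out}}(x)\cdot\operatorname{sgn}z_g(x)&\text{if $g$ is hidden.}\end{cases}$$

**Algorithm 2** Check$(g,s)$

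```
1: Draw τ inputs x from T(g,s,2)
2: Accept iff b_g(x) ≠ sgn y_{g,s}(x) for fewer than τ/50 of them
```

**Algorithm 3** Repair$(g)$

```
1: for r = 2, 4, 8, ... while r ≤ 4D do
2:    s := 0
3:    for R = r, r/2, ..., 1 do
4:       Draw τr inputs x from T(g,s,KR)
5:       v := s + KR · (average of b_g(x) ū_g(x) over these inputs)
6:       s := a point of Λ_r nearest to v in Euclidean distance
7:    if Check(g,s) accepts then return s
```

Line 6 takes polynomial time, by dynamic programming over the coordinates and the $\ell_1$-norm used so far. The algorithm gives up if Repair does not produce the form of a Boolean threshold function.

### 3.1 Correctness and analysis

In Lemmas 2–4 the gate $g$ is live, and if it is hidden then $s_{\rm out}$ is already known. Guesses $s$ and windows $H$ range as in Section 2.2. Call a test *clean* if $|z^S_{g'}|>\|s_{g'}\|_1$ for all $g'$ and $S$ occurring in (R3).

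**Lemma 2** *All but an $o(1)$ fraction of $T(g,s,H)$ is clean. On a clean test, $b_g=\operatorname{sgn}y_{g,s_g}$.*

**PROOF.** There are $\|s_{g'}\|_1$ odd integers of absolute value at most $\|s_{g'}\|_1$. By (R3), the fraction of tests that are not clean is at most $2\sum_{g'}2\gamma\|s_{g'}\|_1\le8\gamma D=o(1)$.

On a clean test, the edits at hidden gates other than $g$ change no sign in either run. So in $\psi$ the gate $g$ receives $u_g$ and outputs $\operatorname{sgn}y_{g,s_g}$. This settles the case $g=\rm out$.

If $g$ is hidden, then the hidden layers of $\psi$ follow the $\emptyset$-run when this output equals $\operatorname{sgn}z_g$, and the $\{g\}$-run otherwise. Since $x\in P_g$, the value $\psi(x)$ equals $\operatorname{sgn}y_{{\rm out},s_{\rm out}}$ in the first case and its negative in the second. □

Call a network $\varphi'$ *intermediate* if it has the output gate of $\psi$, and each of its hidden gates is the corresponding gate of $\varphi$ or of $\psi$.

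**Lemma 3** a) *With probability at least $1-N^{-3}$,* Check$(g,s)$ *accepts iff $s=s_g$.*

b) *If $\varphi'$ is intermediate and some live gate $g$ with $s_g\neq0$ is unchanged in it, then $\Pr[\varphi'\ne\psi]\ge n^{-2}$.*

**PROOF.** If $s=s_g$, a reading disagrees with $\operatorname{sgn}y_{g,s}$ with probability $o(1)$, by Lemma 2.

Otherwise take $e=f=s_g-s$. For uniform $u$ we have $\mathbb EY^2=1$ and $\mathbb EY^4\le3$. The Paley–Zygmund inequality gives $\Pr[|Y|\ge1/2]\ge3/16$, so $\mathbb E\min(1,|Y|)\ge3/32$. By (R5), the even number $\langle e,\bar u_g\rangle$ is nonzero with probability at least $3/32-o(1)$. Adding a nonzero even number changes the sign of exactly one of the values $\pm1$. By (R4) and Lemma 2, at least a $3/64-o(1)>1/25$ fraction of $T(g,s,2)$ therefore consists of clean tests with $\operatorname{sgn}y_{g,s_g}\ne\operatorname{sgn}y_{g,s}$. Hoeffding's inequality gives part a).

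For part b), take $s=0$. On these tests $\varphi'$ follows the $\emptyset$-run and $\psi$ follows the $\{g\}$-run, so their outputs differ. By (R2), these tests have total probability $\Omega(1/n)$. □

**Lemma 4** *With probability at least $1-N^{-2}$,* Repair$(g)$ *returns $s_g$ using $O(r_0\log r_0\log N)$ queries, where $r_0=\max(2,\|s_g\|_1)$.*

**PROOF.** By Lemma 3, it suffices to show that the inner loop ends with $s=s_g$ for the first $r\ge r_0$. Initially $\|s_g-s\|_2\le r$. We show that a round starting with $\|s_g-s\|_2\le R$ ends with distance at most $R/2$, except with probability $N^{-3}$. After the round with $R=1$ the two integer vectors are then equal.

Put $e=s_g-s$, fix a nonzero $f\in\Lambda_{2r}$, and define $X,Y$ as in (R5). For uniform $u$, both have second moment at most 1 and fourth moment at most 3. Hence, for uniform $u$,
$$\mathbb E\,XY=\frac{\langle e,f\rangle}{R\|f\|_2},\qquad \mathbb E\,\big|XY-[X][Y]\big|\le\frac4K,\qquad \mathbb E(|Y|-K)_+\le\frac3{K^3}.$$

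On clean tests $b_g=\operatorname{sgn}(y_{g,s}+RX)$. As $RX$ is even, the average of $\operatorname{sgn}(k+RX)$ over the odd $k$ with $|k|<KR$ is exactly $[X]/K$. Thus Lemma 2 and (R4) give
$$K\,\mathbb E_T\big(b_g[Y]\big)=\mathbb E_x\big([X][Y]\big)+o(1).$$
The additive errors in (R4) are negligible, because there are $O(n^{3/2})$ possible triples of values and $|Y|\le\sqrt{n+1}$. By (R4) and (R5) we also have $\mathbb E_T(|Y|-K)_+\le3/K^3+o(1)$. Applying (R5) to $[X][Y]$, we conclude that
$$\left|K\,\mathbb E_T(b_gY)-\frac{\langle e,f\rangle}{R\|f\|_2}\right|\le\frac4K+\frac3{K^2}+o(1)\le\frac18 .$$
In terms of the vector $v$ of Line 5, this says that $|\langle\mathbb Ev-s_g,f\rangle|\le R\|f\|_2/8$.

By Hoeffding's inequality, except with probability $N^{-3}$, every coordinate of $v$ is within $R/(8\sqrt{2r})$ of its mean. Since $f$ has at most $2r$ nonzero entries, it follows that
$$|\langle v-s_g,f\rangle|\le R\|f\|_2/4\qquad\text{for all } f\in\Lambda_{2r}.$$

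Let $s'$ be the point chosen in Line 6, and take $f=s'-s_g$. From $\|s'-v\|_2\le\|s_g-v\|_2$ we get $\|f\|_2^2\le2\langle v-s_g,f\rangle\le R\|f\|_2/2$, as required. The query bound follows by summing over $r<2r_0$. □

The next lemma will bound the number of gates that are checked unnecessarily.

**Lemma 5** *Let $\varphi'$ be intermediate, let $G$ be a set of hidden gates that are unchanged in $\varphi'$, and let $r\le4D$ be even with $2\gamma r|G|\le e^{-12}$. The probability that at least $J$ gates $g\in G$ satisfy $|z'_g(x)|\le r$ is at most $n^{-10}$.*

**PROOF.** Run $\varphi'$ on $x$. Let $S(x)$ be the set of hidden gates whose output differs from what their initial version would output on the same incoming vector. The hidden layers of $\varphi'$ follow the $S(x)$-run. The set $S(x)$ is disjoint from $G$, and every $g\in S(x)$ satisfies $|z_g^{S(x)}|\le\|s_g\|_1$.

If $|S(x)|\ge J$, let $S$ consist of its first $J$ elements in the order of the layers. Then $|z_g^S|\le\|s_g\|_1$ for all $g\in S$. By (R1), this case has probability at most
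$$\sum_{|S|=J}\ \prod_{g\in S}2\gamma\|s_g\|_1\le(4\gamma D)^J.$$

In the remaining case, sum (R1) over the possible sets $S=S(x)$ and the $J$-element subsets of $G$. The result is at most
$$\prod_g\big(1+2\gamma\|s_g\|_1\big)\cdot(2\gamma r|G|)^J\le e^{4\gamma D}n^{-12}.$$
Since $\gamma D=o(1)$, the lemma follows. □

We can now prove the main result.

**Theorem 6** *For almost every majority network $\varphi$ of width $n$ with $N$ wires, the following holds for all $d$ with $1\le d\le\sqrt n/\ln^{10}N$ and all $\psi$ with $\mathrm{dist}(\varphi,\psi)\le d$. With probability $1-o(1)$, a randomized algorithm given $\varphi$ outputs a network equivalent to $\psi$ in time polynomial in $N$, using any one of the following:*

a) *$O(d\log n\log N)$ membership queries and proper equivalence queries with uniformly random counterexamples;*

b) *$O(\sqrt n\log N)$ membership queries;*

c) *$O(nd\log N)$ uniformly random labeled examples;*

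d) *polynomially many statistical queries of tolerance $n^{-2}$, under the uniform distribution.*

**PROOF.** By Proposition 1 we may assume that $\varphi$ is regular. There are at most $N$ gates. By Lemmas 3 and 4, with probability $1-o(1)$ the execution therefore agrees with one in which Check and Repair never fail. We analyze the latter.

a) We use ReviseNetwork. Every hypothesis is intermediate, and every marked live gate is correct.

For a gate with $s_g\ne0$, let $r_g$ be the least power of two that is at least $\|s_g\|_1$. Given a counterexample, take an earliest live gate $g$ on whose output $\varphi'$ and $\psi$ differ. It is hidden and unmarked, and $|z'_g|\le\|s_g\|_1$. So $\mathrm{count}(g,r_g)$ is incremented. Hence there are at most $\sum_g\tau r_g\le4\tau d$ counterexamples.

It remains to bound the number of gates that get marked in Line 7. Put $\beta_r=r/(32d)$. For the current hypothesis, call an unmarked gate *heavy at scale $r$* if
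$$\Pr\big[\,|z'_g|\le r\ \big|\ \varphi'\ne\psi\,\big]\ge\beta_r .$$

Suppose that $m=\lceil2J/\beta_r\rceil$ gates are heavy at scale $r$. Then $\beta_r\le1$, so $rm\le96Jd$ and $\gamma rm=o(1)$. By Lemmas 3b) and 5, a random counterexample puts $J$ or more of these gates within $r$ of their thresholds with probability at most $n^{-8}$. The expected number of such gates is thus at most $J+mn^{-8}<2J\le m\beta_r$, a contradiction.

So fewer than $m$ gates are heavy, and Lemma 5 applies to the set of all of them. By a union bound, with probability $1-o(1)$ every counterexample increments the counters of fewer than $J$ heavy gates at each scale.

Now fix $g$ and $r$. The number of increments of $\mathrm{count}(g,r)$ made while $g$ is not heavy at scale $r$ is stochastically dominated by a binomial variable of mean at most $4\tau d\beta_r=\tau r/8$. It reaches $\tau r/2$ with probability at most $(e/4)^{\tau r/2}\le N^{-3}$.

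Consequently, with probability $1-o(1)$, each gate marked at scale $r$ has received at least $\tau r/2$ increments while heavy. There are at most $4\tau dJ/(\tau r/2)=8Jd/r$ such gates, and at most $8Jd$ over all scales. Their checks cost $O(d\log n\log N)$ queries. By Lemma 4, the same bound covers all repairs.

b) Repair the output gate. Then query $C\tau\sqrt n$ random elements of $T({\rm out},s_{\rm out},2)$. For each live hidden $g$, the set $T(g,0,2)$ is a subset of this set with relative measure $\sim\gamma$. So with probability $1-o(1)$ the sample contains at least $\tau$ tests for every such gate. Use the first $\tau$ of them to run Check$(g,0)$, and repair the rejected gates. The repairs cost $O(D\log n\log N)=O(\sqrt n)$ queries.

c) Proceed as in b), obtaining tests by filtering the examples. One sample of size $O(n\log N)$ serves for all calls Check$(g,0)$. By (R2), a round of Repair needs $O(\tau r\,n/R)$ examples, except with probability $N^{-3}$. Summing over $R$, $r$ and the repaired gates gives $O(nd\log N)$.

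d) Repair the output gate, check every live hidden gate, and repair the rejected ones. Each empirical average estimates a conditional expectation on a test set, which has probability $\Omega(1/n)$. Two statistical queries give this expectation to within $O(1/n)$. That is more accurate than Lemmas 3 and 4 require. □

If an approximation is enough, membership queries alone match the counting bound of [17] in polynomial time.

**Corollary 7** *Under the hypotheses of Theorem 6, and given $0<\varepsilon<1$, a network of error at most $\varepsilon$ under the uniform distribution can be found with probability $1-o(1)$, using $O(d\log N/\varepsilon)$ membership queries and time polynomial in $N/\varepsilon$.*

**PROOF.** Query $O(\log N/\varepsilon)$ random inputs. Return $\varphi$ if it errs on at most an $\varepsilon/2$ fraction of them, and otherwise use Theorem 6b). With probability $1-o(1)$, the first case occurs only if $\Pr[\varphi\neq\psi]\le\varepsilon$, and the second only if $\Pr[\varphi\neq\psi]\ge\varepsilon/4$. By (R1),
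$$\Pr[\varphi\ne\psi]\le\sum_g\Pr\big[|z_g|\le\|s_g\|_1\big]\le4\gamma d.$$
So in the second case $\sqrt n=O(d/\varepsilon)$. □

## 4 Almost every network is regular

We first show that independent inputs produce nearly orthogonal vectors in every layer. We then show that a random row is equidistributed, down to single values, on any distribution with this property.

### 4.1 Inner products

Let $p,p'\in\{\pm1\}^n$ have Hamming distance $h$. Let $q(h)$ be the probability that $\langle w,p\rangle$ and $\langle w,p'\rangle$ have different signs for a random row $w$. Negating $p'$ shows that $q(n-h)=1-q(h)$.

**Lemma 8** *With $\rho=1-2h/n$, we have*

a) $q(h)\ge c\sqrt{h/n}$;

b) $q(h)=\frac2\pi\arcsin\sqrt{h/n}+o(1)$;

c) $1-2q(h)=\frac2\pi\rho+O(|\rho|^3+1/n)$.

**PROOF.** First let $n=2m+1$ and let $w$ be uniform in $\{\pm1\}^n$. Let $A$ and $B$ be sums of $n-h-1$ and $h$ independent signs, and let $\epsilon$ be one more sign. Then
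$$q(h)=\Pr[\,|A+\epsilon|<|B|\,],\qquad q(h+1)=\Pr[\,|A|<|B+\epsilon|\,].$$
Since $A$ and $B$ have the same parity, the two events are equally likely given $A$ and $B$, unless $A=B=0$. Thus $q(h+1)-q(h)=\Pr[A=B=0]$. This gives the discrete arcsine law
$$q(h)=\sum_{0\le2j<h}\alpha_j\alpha_{m-j},\qquad \alpha_j=4^{-j}\binom{2j}{j}.$$
Here $\alpha_0=1$ and $\alpha_j=(\pi j)^{-1/2}(1+O(1/j))$. Parts a) and b) follow by summation.

For c) we may assume $0\le\rho\le1/2$. Then $1-2q(h)=q(n-h)-q(h)$ consists of $\rho n/2+O(1)$ terms, each equal to $\frac4{\pi n}(1+O(\rho^2+1/n))$.

For a random row, condition on its support and apply these estimates to the restricted vectors, whose parameters we call $n',h',\rho'$. We have $h'\ge h/2$ with probability at least $c$, which gives a). Given $n'$, the value $\rho'$ is the mean of a sample drawn without replacement. Hence $\mathbb E\rho'=\rho$ and $\mathbb E|\rho'-\rho|^3=O(n^{-3/2})$. Also $\mathbb E(1/n')=O(1/n)$. Averaging gives b) and c). □

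Fix a hidden gate $g$ in layer $l_0$. Let $u^l$ and $v^l$ be layer $l$ of the $\emptyset$-run and the $\{g\}$-run on $x$. Put $\delta^l=(u^l-v^l)/2$ and $h_l=\|\delta^l\|_2^2$. A tilde refers to an independent input $\tilde x$.

**Lemma 9** *Let $\ln N\le Q\le3\sqrt n/\lambda$. Except with probability $O(Le^{-Q})$ over $\varphi$, $x$ and $\tilde x$, the following hold.*

a) *$|\langle p,\tilde p\rangle|\le C\sqrt{Qn}$ for all $l$, all $p\in\{u^l,v^l\}$ and all $\tilde p\in\{\tilde u^l,\tilde v^l\}$.*

b) *$\max(c\sqrt{nh_{l-1}},\,0.8h_{l-1})\le h_l\le3n/4$ for all $l>l_0$, and likewise for $\tilde h_l$.*

c) *$|\langle\delta^l,\tilde\delta^l\rangle|\le CQ\,(h_l\tilde h_l/n)^{1/2}$ for all $l>l_0$.*

**PROOF.** Reveal the layers in order, and assume that the assertions hold up to layer $l-1$. The coordinates of layer $l$ are then independent. Each estimate below fails with probability $O(e^{-Q})$.

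a) By Lemma 8c) and Hoeffding's inequality, the absolute value of each inner product is at most $0.7$ times its previous value plus $O(\sqrt{Qn})$. Negating $g$ changes it by $O(1)$. The bound holds in layer 0 by Hoeffding's inequality, and so it persists if $C$ is large.

b) The variable $h_l$ is binomial with mean $nq(h_{l-1})\ge c\sqrt n$. For $1\le h\le3n/4$, Lemma 8 gives
$$\max\big(c\sqrt{nh},\,0.85h\big)\le nq(h)\le0.7n.$$
Here we use part a) of that lemma for small $h/n$. Otherwise we use part b) and the inequalities $8t/9\le\frac2\pi\arcsin\sqrt t\le2/3$ on $[0,3/4]$. The Chernoff bound gives the assertion, with failure probability $e^{-c\sqrt n}$.

c) Expand $\langle\delta^l,\tilde\delta^l\rangle$ into the four inner products of part a). By Lemma 8c), its conditional mean is
$$\tfrac2\pi\langle\delta^{l-1},\tilde\delta^{l-1}\rangle+O(Q^{3/2}/\sqrt n+1)=\tfrac2\pi\langle\delta^{l-1},\tilde\delta^{l-1}\rangle+O(Q).$$

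A gate with row $w$ contributes only if $|\langle w,u^{l-1}\rangle|\le2|\langle w,\delta^{l-1}\rangle|$ and the same holds with tildes. Except with probability $O(e^{-Q})=O(1/n)$, the right-hand sides are $O((Qh_{l-1})^{1/2})$ and $O((Q\tilde h_{l-1})^{1/2})$. The vectors $u^{l-1}$ and $\tilde u^{l-1}$ agree in at least $n/4$ places and disagree in at least $n/4$ places. So the pair $(\langle w,u^{l-1}\rangle,\langle w,\tilde u^{l-1}\rangle)$ takes each value with probability $O(1/n)$.

The conditional variance is therefore $O(Q(h_{l-1}\tilde h_{l-1})^{1/2})$. By Bernstein's inequality, the deviation from the mean is $O(Q(h_{l-1}\tilde h_{l-1})^{1/4})$. By b), this is $O(Q(h_l\tilde h_l/n)^{1/2})$.

Put $\omega_l=|\langle\delta^l,\tilde\delta^l\rangle|/(h_l\tilde h_l/n)^{1/2}$. Since $(2/\pi)/0.8<0.8$, part b) gives $\omega_l\le0.8\,\omega_{l-1}+O(Q)$. Moreover $\omega_{l_0+1}=O(Q)$, because $|\langle\delta^{l_0},\tilde\delta^{l_0}\rangle|=1$. Thus $\omega_l=O(Q)$ for all $l>l_0$. □

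Let $C_0$ be a sufficiently large constant. Consider a random pair $(u,a)\in\{\pm1\}^n\times\mathbb R^n$ with $\|a\|_2\le1$ and $\|a\|_\infty\le C_0n^{-1/4}$. We call it *spread* if, for an independent copy $(\tilde u,\tilde a)$,
$$\Pr\Big[\,\frac{|\langle u,\tilde u\rangle|}n+|\langle a,\tilde a\rangle|>\frac{C_0Q}{\sqrt n}\,\Big]\le e^{-Q}\qquad\text{for all } 5\lambda\le Q\le\frac{\sqrt n}\lambda .\tag{1}$$
For a hidden gate $g$ in a layer below $L$, put $a_g=\delta^L/\sqrt{h_L}$ if $c\sqrt n\le h_L\le3n/4$, with $c$ as in Lemma 9b). Put $a_g=0$ otherwise.

**Lemma 10** *For almost every $\varphi$, we have $\Pr[a_g=0]\le e^{-\lambda}$ for all these gates $g$. Moreover, the following pairs are spread whenever $x$ is uniform on a set $E$ with $\Pr[E]\ge e^{-\lambda}$:*

- *$(u,0)$, where $u$ is the input layer or a hidden layer of an $S$-run with $|S|\le J$;*
- *$(u^L,a_g)$, for each hidden $g$ in a layer below $L$.*

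**PROOF.** The $S$-run is the ordinary run of the network in which the rows of $S$ are negated, and that is again a random majority network. Apply Lemma 9 to it with an integer parameter $Q'$. By Markov's inequality, the failure probability over $x,\tilde x$ exceeds $e^{3\lambda-Q'}$ for only an $O(Le^{-3\lambda})$ fraction of the networks. There are at most $e^\lambda Nn$ choices of $(S,g,Q')$, so almost every network is good for all of them.

Taking $Q'=\lceil4\lambda\rceil$ gives the first assertion. Conditioning both inputs on $E$ multiplies probabilities by at most $e^{2\lambda}$. Taking $Q'=\lceil2Q\rceil$ then gives (1). □

### 4.2 The action of one row

We use the following standard consequence of the logarithmic Sobolev inequality on the cube [7, Chapter 5]. Let $F$ be a real function of independent fair bits. Suppose that at every point, the squared changes of $F$ under single bit flips sum to at most $V$. Then
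$$\Pr[\,|F-\mathbb EF|>t\,]\le2e^{-ct^2/V}.\tag{2}$$

**Lemma 11** *Let $(u,a)$ be spread. Let $k$ and $\chi$ be random variables on the same space, where $k$ is an odd integer and $\chi$ is complex with $|\chi|\le1$. Let $|\xi|\le\sqrt\lambda$ and $0<\varepsilon\le1$, and put $\sigma^2=\|a\|_2^2-\langle u,a\rangle^2/n$. Except with probability $Cn\exp(-c\varepsilon^2\sqrt n/\lambda^3)$, a random row $w$ satisfies*
$$\Big|\,\mathbb E\big[\chi\,e^{i\xi\langle w,a\rangle}\mathbf 1(\langle w,u\rangle=k)\big]-\gamma\,\mathbb E\big[\chi\,e^{-k^2/n+i\xi k\langle u,a\rangle/n-\xi^2\sigma^2/4}\big]\Big|\le\varepsilon\gamma .$$
*The expectations are over $(u,a,k,\chi)$, with $w$ fixed.*

**PROOF.** We may assume that $\varepsilon\ge\lambda^{3/2}n^{-1/4}$, since otherwise the probability bound exceeds 1. As $\lambda\le n^{1/10}$, errors of order $\lambda^{5/2}/n$ are then $o(\varepsilon\gamma)$.

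Put $p=\theta u+\xi a$ and $G_\theta(w)=\mathbb E[\chi e^{-i\theta k}e^{i\langle w,p\rangle}]$. If $w$ has odd support, then $\langle w,u\rangle-k$ is even, and the first expectation in the lemma equals
$$\frac1\pi\int_{-\pi/2}^{\pi/2}G_\theta(w)\,d\theta .$$
We estimate this integral when $w$ is the difference of two independent uniform 0-1 vectors. Conditioning on odd support then costs a factor of 2. For the unconditioned $w$,
$$\mathbb E_w\,e^{i\langle w,P\rangle}=\prod_j\cos^2(P_j/2)\qquad(P\in\mathbb R^n).\tag{3}$$
We split the integral at $\theta_0=100\sqrt{\lambda/n}$.

*Low frequencies: $|\theta|\le\theta_0$.* Here $\|p\|_2^2=O(\lambda)$ and $\|p\|_\infty^2=O(\lambda/\sqrt n)$. So $\sum_jp_j^4=O(\lambda^2/\sqrt n)$, and
$$\prod_j\cos^2(p_j/2)=e^{-\|p\|_2^2/4}+O(\lambda^2/\sqrt n).$$
Also $\|p\|_2^2=n(\theta+\xi\langle u,a\rangle/n)^2+\xi^2\sigma^2$. For $|\theta|>\theta_0$ we have $\|p\|_2\ge|\theta|\sqrt n/2$, so extending the Gaussian integral to the whole line changes it by $O(1/n)$. Evaluating that integral shows that the mean over $w$ of the low-frequency part is the second term in the lemma, up to $O(\lambda^{5/2}/n)$.

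Flipping one of the $2n$ bits changes one $w_j$ by $\pm1$. This changes $G_\theta$ by at most $|\mathbb E\chi'p_j|+\mathbb Ep_j^2/2$, where $\chi'=\chi e^{-i\theta k}e^{i\langle w,p\rangle}$ does not depend on $j$. By (1) with $Q=5\lambda$,
$$\|\mathbb E\chi'u\|_2^2\le\mathbb E|\langle u,\tilde u\rangle|=O(\lambda\sqrt n),\qquad \|\mathbb E\chi'a\|_2^2\le\mathbb E|\langle a,\tilde a\rangle|=O(\lambda/\sqrt n).$$
Thus the squared changes of $G_\theta$ sum to $O(\lambda^2/\sqrt n)$. By Minkowski's inequality, those of the low-frequency part sum to $O(\theta_0^2\lambda^2/\sqrt n)=O(\lambda^3n^{-3/2})$. Apply (2) to the real and imaginary parts. The low-frequency part is within $\varepsilon\gamma/2$ of its mean, except with probability $4\exp(-c\varepsilon^2\sqrt n/\lambda^3)$.

*High frequencies: $\theta_0<|\theta|\le\pi/2$.* Put $Q_0=\sqrt n/\lambda$. We claim that
$$\Pr\nolimits_w[\,|G_\theta(w)|\ge1/n\,]\le4e^{-Q_0/16}.\tag{4}$$
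To prove this, set
$$Q=\min(\theta^2n/25,\;Q_0),\qquad t=\lceil Q_0/Q\rceil\le2Q_0/Q,\qquad M=\lfloor e^{Q/3}\rfloor .$$
Then $Q\ge400\lambda$. Also $|\theta|t\le\pi/2$, because either $t=1$ or $|\theta|t\le10/(\lambda\sqrt Q)$.

Draw a pool of $M$ independent copies $(u^{(\nu)},a^{(\nu)},k^{(\nu)},\chi^{(\nu)})$, and let $\hat G(w)$ be the empirical version of $G_\theta(w)$. Call the pool *good* if no two of its members satisfy the event in (1). It fails to be good with probability at most $M^2e^{-Q}\le1/4$. For fixed $w$, Chebyshev's inequality gives $|\hat G-G_\theta|\le1/(2n)$ with probability at least $3/4$. Therefore
$$\Pr\nolimits_w[\,|G_\theta|\ge1/n\,]\le2\max_{\text{good pools}}\Pr\nolimits_w[\,|\hat G|\ge1/(2n)\,].\tag{5}$$

Fix a good pool, and expand $|\hat G|^{2t}$ as an average over sequences of $2t$ indices. Let $m_\nu$ be the number of occurrences of $\nu$ among the first $t$ indices, minus the number among the last $t$. Put $U=\sum_\nu m_\nu u^{(\nu)}$ and $A=\sum_\nu m_\nu a^{(\nu)}$. At most $2t$ of the $m_\nu$ are nonzero, and $2tC_0Q/\sqrt n\le4C_0/\lambda\le1/2$. By diagonal dominance,
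$$\|U\|_2^2\ge\tfrac n2\|m\|_2^2,\qquad \|A\|_2^2\le\tfrac32\|m\|_2^2 .$$
We have $|\theta U_j/2|\le|\theta|t\le\pi/2$ and $|\xi|\le|\theta|\sqrt n/100$. Applying the sine coordinatewise,
$$\Big\|\sin\frac{\theta U+\xi A}2\Big\|_2\ge\frac{|\theta|}\pi\|U\|_2-\frac{|\xi|}2\|A\|_2\ge\frac{|\theta|\sqrt n}5\,\|m\|_2 .$$
By (3) and $\cos^2\le\exp(-\sin^2)$, the mean of the corresponding term has absolute value at most $\exp(-Q\|m\|_2^2)$.

If at most $t/2$ positions in the sequence repeat an earlier index, then at least $t$ indices occur exactly once, and $\|m\|_2^2\ge t$. The other sequences form a fraction at most $4^t(2t/M)^{t/2}\le e^{-Qt/8}$. Hence $\mathbb E_w|\hat G|^{2t}\le2e^{-Qt/8}$. Markov's inequality gives
$$\Pr\nolimits_w[\,|\hat G|\ge1/(2n)\,]\le2(2n)^{2t}e^{-Qt/8}\le2e^{-Q_0/16}.$$
Together with (5), this proves (4).

By (4), Fubini's theorem and Markov's inequality, the high frequencies with $|G_\theta(w)|\ge1/n$ have Lebesgue measure at most $1/n$, except with probability $4\pi ne^{-Q_0/16}$. Since $|G_\theta|\le1$, the high-frequency part is then $O(1/n)$. □

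**Lemma 12** *Let $(u,0)$ be spread, let $\chi\in[-1,1]$ be a random variable on the same space, and put $Z(w)=\mathbb E[\chi\operatorname{sgn}\langle w,u\rangle]$. For a random row $w$ and all real $t$,*
$$\mathbb E_w\,e^{tZ}\le\exp(Ct^2\lambda^4/\sqrt n).$$

**PROOF.** Apply Lemma 11 with $\xi=0$ to each constant odd $k$ with $|k|\le\sqrt{n\ln n}$, once with $\chi$ and once with 1 in its place. The main terms for $k$ and $-k$ cancel in $Z$. With 1 in place of $\chi$ they sum to $1-O(n^{-1/2})$, which bounds the probability of all remaining values of $\langle w,u\rangle$. So $|Z|\le C\varepsilon\sqrt{\ln n}+Cn^{-1/2}$, except with probability $Cn^2\exp(-c\varepsilon^2\sqrt n/\lambda^3)$.

As $|Z|\le1$ and $\ln^2n\le\lambda$, it follows that for all $\eta>0$,
$$\Pr[\,|Z|>\eta\,]\le\min\Big\{1,\;Cn^2\exp\Big(-\frac{c\eta^2\sqrt n}{\lambda^3\ln n}\Big)\Big\}\le2\exp\Big(-\frac{c'\eta^2\sqrt n}{\lambda^4}\Big).$$
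Since $Z(-w)=-Z(w)$, the mean of $Z$ is zero. The tail bound then implies the stated bound on the moment generating function. □

### 4.3 Proof of Proposition 1

Each application of Lemma 11 below concerns one row $w_g$. The set of inputs $E$ and the variables $u,a,k$ are defined from the other rows and from discrete parameters. We condition on the other rows and bound the probability that the pair is spread while the conclusion fails. We take $\chi=1$ and $\varepsilon=\lambda^{-1/4}$, so this probability is at most $Cn\exp(-c\sqrt n/\lambda^{3.5})$.

The parameters are gates, sets of $O(J)$ gates with associated values, and a bounded number of vectors from $\Lambda_{8D}$ and of numbers from ranges of polynomial size. They can be chosen in $\exp(O(\lambda+D\ln N))=\exp(O(\sqrt n/\lambda^4))$ ways. By a union bound and Lemma 10, all the conclusions hold for almost every network. In particular, $s_{\rm out}$ is treated as a parameter, so the target may depend on $\varphi$.

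*One gate.* Suppose that $E$ is defined without $w_g$ and that $\Pr[E]\ge e^{-\lambda}$. Suppose also that $k(x)$ is odd, is defined without $w_g$, and satisfies $|k|\le2\lambda D$. Lemma 11 with $\xi=0$ gives, for $|S|\le J$,
$$\Pr[\,z_g^S=k\mid E\,]\sim\gamma.\tag{6}$$

*Deciding the output.* Suppose that $g$ is hidden and live, that $E$ is defined from the hidden rows, and that $\Pr[E]\ge n^{-12}$. We claim that
$$\Pr[\,P_g\mid E\,]\sim\gamma.\tag{7}$$
Write $y=y_{{\rm out},s_{\rm out}}$. On the $\{g\}$-run, the form of the target's output gate equals $y-2B$, where
$$B=\langle w_{\rm out},\delta^L\rangle+b,\qquad b=\langle s_{\rm out},(0,\delta^L)\rangle .$$
Since $B$ is an integer, $P_g=\{y=1,\,B>0\}\cup\{y=-1,\,B<0\}$.

If $g$ is in layer $L$, then $B$ is a nonzero constant times the output of $g$. So $P_g$ is either the event that $y$ equals this output or the event that $y$ equals its negative. Equation (6) applies to both events.

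If $g$ is in an earlier layer, remove from $E$ the inputs with $a_g=0$. Split the rest according to the values of $h_L$ and $b$, which gives at most $n^2$ parts. Discard the parts of probability below $n^{-15}$. The total probability removed is $O(n^{-13})=o(\gamma\Pr[E])$.

On a remaining part $E'$, the pair $(u^L,a_g)$ has the constant value $\sigma^2=1-h_L/n\in[1/4,1]$. Consider the measures
$$\mu_\pm(I)=\gamma^{-1}\Pr[\,y=\pm1,\ \langle w_{\rm out},a_g\rangle\in I\mid E'\,].$$
Apply Lemma 11 with $k=\pm1-\langle s_{\rm out},\bar u^L\rangle$, for all multiples $\xi$ of $1/n$ in $[-\sqrt\lambda,\sqrt\lambda]$. At these points the Fourier transforms of $\mu_\pm$ equal $e^{-\xi^2\sigma^2/4}+o(1)$. They are $O(\sqrt n)$-Lipschitz, so the same holds throughout the interval.

By Lévy's continuity theorem and the compactness of the range of $\sigma$, the distribution functions of $\mu_\pm$ are uniformly within $o(1)$ of that of a centered normal variable with variance $\sigma^2$. Hence
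$$\gamma^{-1}\Pr[P_g\mid E']=\mu_+\big((-b/\sqrt{h_L},\infty)\big)+\mu_-\big((-\infty,-b/\sqrt{h_L})\big)=1+o(1).$$
This proves (7).

*Conditions (R1)–(R4).* For (R1), apply (6) to the gates of $S'$ in the order of the layers. If the probability of the conditions imposed so far drops below $e^{-\lambda}\le\gamma^{2J}$, the bound already holds.

For (R2), apply (6) to each event $y_{g,s}=k$ with $|k|<H$. If $g$ is hidden, follow this by (7). Then sum over $k$.

For (R3), apply (6) to $g$ and $g'$ in the order of their layers, and then (7) if $g$ is hidden. Sum over the values of $y_{g,s}$ and divide by (R2).

For (R4), if $\Pr[E]\ge n^{-10}$, apply (6) conditionally on $E$, then (7) if $g$ is hidden, and divide by (R2). If $\Pr[E]<n^{-10}$, the claim follows from $\Pr[T]=\Omega(1/n)$.

*Condition (R5).* If $g$ is in the first layer, then $u_g$ is uniform and there is nothing to prove. Otherwise let $F(u)$ be one of the three functions. Flipping coordinate $j$ changes $F$ by at most some $\kappa_j$, where $\sum_j\kappa_j^2=O(1)$.

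Consider the layer that produces $u_g$. Fix the layers before it, and assume that the vector $p(x)$ entering it is spread. Reveal its rows $w_1,\dots,w_n$ one at a time. Let $M_j$ be the expectation of $F$ when the first $j$ coordinates are those of $u_g(x)$ and the others are independent uniform signs. Then
$$M_j-M_{j-1}=\mathbb E_x\big[\chi_j(x)\operatorname{sgn}\langle w_j,p(x)\rangle\big],$$
where $|\chi_j|\le\kappa_j$ and $\chi_j$ depends only on the rows revealed earlier.

By Lemma 12, these are martingale differences with conditional sub-Gaussian variance $O(\kappa_j^2\lambda^4/\sqrt n)$. Thus $|M_n-M_0|\le\lambda^{-1/8}$, except with probability $2\exp(-c\sqrt n/\lambda^{4.25})$. There are only $\exp(O(D\ln N))=\exp(O(\sqrt n/\lambda^{4.5}))$ choices of $(g,e,f,R)$. So (R5) holds for almost every network. □

## 5 Lower bounds and an open problem

We first show that the radius in Theorem 6d) is optimal up to a polylogarithmic factor. The obstacle is not a lack of information, since $O(d\log N/\varepsilon)$ examples determine the target to within error $\varepsilon$ for every $d$ [17].

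That random sign layers drive distinct vectors toward orthogonality is the idea of Das et al. [9]. In their setting the whole network is unknown. Here the queries may depend on all the initial weights, so we need correlation bounds for a fixed network, and we follow four vectors at once.

**Theorem 13** *There are constants $c,C>0$ with the following property. Suppose that $\ln^{10}N\le\sqrt n$ and*
$$\mu:=\min\big(d/\sqrt n,\ \sqrt n,\ L\big)\ge C\ln N .$$
*For almost every majority network $\varphi$, no algorithm given $\varphi$ can achieve error at most $1/2-e^{-c\mu}$ with probability $2/3$ on every target within distance $d$, using at most $e^{c\mu}$ statistical queries of tolerance $e^{-c\mu}$. Errors and queries refer to the uniform distribution.*

**PROOF.** Put $d_0=\min(d,\lfloor n/10\rfloor)$. For a set $A$ of $d_0$ first-layer gates, let $\psi_A$ be obtained by raising their thresholds by one. This negates a gate of $A$ exactly when its initial form has value 1.

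**Claim 14** *If $|A\triangle B|\ge d_0$, then $\mathbb E_\varphi\big[(\mathbb E_x\psi_A\psi_B)^2\big]\le e^{-c_1\mu}$ for an absolute constant $c_1>0$.*

The quantity in the claim is the expected product of the four outputs $\psi_A(x),\psi_B(x),\psi_A(\tilde x),\psi_B(\tilde x)$. Let $p_1,\dots,p_4$ be the corresponding vectors in a given layer.

*The first layer.* For fixed $x$, the forms independently take the value 1, each with probability at least $c/\sqrt n$. So $p_1\ne p_2$ and $p_3\ne p_4$, except with probability $2e^{-cd_0/\sqrt n}$. Neither pair is opposite, since $2d_0<n$.

By Lemma 8b), the unedited first layers on $x$ and $\tilde x$ have inner product at most $n/2$ in absolute value, except with probability $e^{-cn}$. The edits change it by at most $4d_0\le0.4n$. Thus, except with probability $O(e^{-c\mu})$, no two of the four vectors are equal or opposite.

*Reaching the center.* Choose a small constant $\rho_0$ such that $|1-2q(h)|\le0.7|\rho|+O(1/n)$ whenever $|\rho|\le\rho_0$. Call a pair of vectors *central* if its inner product is at most $\rho_0n$ in absolute value. A central pair stays central in the next layer, except with probability $e^{-cn}$.

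Now consider a noncentral pair at distance $h$, and put $h^*=\min(h,n-h)\ge1$. Lemma 8a) and b) give $(1+2c)h^*\le nq(h^*)\le n/2+o(n)$. By the Chernoff bound, $h^*$ grows by a factor of at least $1+c$ in the next layer, except with probability $e^{-c\sqrt n}$. So all six pairs are central after $O(\log n)\le L/2$ layers, except with probability $O(\log n)\,e^{-c\sqrt n}$.

*Coupling.* The *type* of a quadruple lists how many coordinates show each of the 16 sign patterns. Types form a Markov chain. The next type is multinomial with $n$ trials, and its cell probabilities are determined by the present type.

All later gates are odd functions, so negating $p_1$ negates the expected product of the outputs. The absolute value of this expectation is therefore at most the probability that two coupled chains, started from the types of $(p_1,p_2,p_3,p_4)$ and $(-p_1,p_2,p_3,p_4)$, have not met by layer $L$. We bound this probability by the drift argument familiar from Harris's theorem [15].

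Let $V=n^{-1/2}\sum_{j<j'}|\langle p_j,p_{j'}\rangle|$. While all pairs are central, the next value of $V$ has mean at most $0.7V+b$, for a constant $b$.

Suppose that $V\le20b$. We use the multivariate Berry–Esseen theorem: in fixed dimension, a sum of $n$ independent bounded centered vectors with covariance at least $cnI$ is within $O(n^{-1/2})$ of the corresponding Gaussian on every convex set. Apply it to the first $n-1$ coordinates of a random row. The last coordinate shifts each of the four sums by at most one, and their correlations are $O(n^{-1/2})$. So every cell probability is $1/16+O(n^{-1/2})$. Two such multinomial distributions have Hellinger affinity $(1-O(1/n))^n\ge c$. They can thus be coupled to agree with some constant probability $\alpha>0$.

Use this coupling whenever the values $V,V'$ of the two chains satisfy $V+V'\le20b$, and let the chains move together once they have met. Put $\beta=\alpha/(32b)$. Define a potential equal to $1+\beta(V+V')$ until the chains meet or some pair ceases to be central, and equal to zero from then on.

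- If $V+V'>20b$, the next potential has mean at most $1+0.8\beta(V+V')$.
- Otherwise it has mean at most $1-\alpha+16\beta b=1-\alpha/2$.

In both cases the mean shrinks by a constant factor. So the chains fail to meet with probability at most $O(\sqrt n)\,e^{-cL}+O(L)\,e^{-cn}$. Adding the failure probabilities and using $\mu\ge C\ln N$ proves the claim.

We finish with the standard correlation argument [6, 20]. A random choice gives $m=\lceil e^{c_2\mu}\rceil$ sets of size $d_0$ with pairwise symmetric differences at least $d_0$, for a small constant $c_2\le c_1/5$. By the claim and Markov's inequality, all pairwise correlations of the corresponding targets are at most $1/m$ in absolute value, except with probability $m^4e^{-c_1\mu}=o(1)$ over $\varphi$. Their Gram matrix then has norm at most 2. Consequently a function bounded by 1 has correlation exceeding $m^{-1/4}$ in absolute value with at most $2\sqrt m$ targets.

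Write a query as $F(x,y)=F_0(x)+yF_1(x)$, and answer $\mathbb EF_0$ whenever this is within the tolerance $m^{-1/4}$. Fix the random choices of an algorithm that makes at most $m^{1/4}$ queries. For all but $2\sqrt m\,(m^{1/4}+1)=o(m)$ targets, it receives exactly these answers and outputs a hypothesis with correlation at most $m^{-1/4}$. So on a random target it achieves error at most $1/2-m^{-1/4}$ only with probability $o(1)$. Taking $c=c_2/4$ completes the proof. □

For $L=\omega(\log n)$ and $d=\omega(\sqrt n\log N)$, the bound is superpolynomial in $N$. It applies all the more to a learner that is not given $\varphi$.

The proof also explains how we charge for thresholds. If an arbitrary change of a threshold counted as one edit, the gates of $A$ could be made constant. Then $p_1=p_2$ would have probability at most $2^{-d_0}$, and the theorem would hold with $d$ in place of $d/\sqrt n$. Already $\omega(\log N)$ edits would be too many.

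Next we show that, for $L\ge\sqrt n$, Theorem 6b) is optimal up to the factor $\log N$. In particular, membership queries alone cannot give the bound of Theorem 6a).

**Proposition 15** *Let $L\ge2$ and $\ln^{10}N\le\sqrt n$. For almost every majority network $\varphi$, identifying every target within distance 1 with probability $2/3$ from membership queries alone requires $\Omega(\min(\sqrt n,L))$ queries.*

**PROOF.** For fixed $x$, the events $z_g(x)=1$ are independent and have probability $O(1/\sqrt n)$, because the law of $\langle w,u\rangle$ does not depend on $u$. Apply the Chernoff bound and a union bound over the $2^n$ inputs. For almost every $\varphi$, each input satisfies $z_g(x)=1$ for only $O(L\sqrt n+n)$ gates.

Choose $g$ uniformly among the $n(L-1)$ gates below layer $L$, and raise its threshold by one. By Proposition 1 and Lemma 3b), the resulting target is not equivalent to $\varphi$. It agrees with $\varphi$ wherever $z_g\ne1$.

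Consider a run with $m$ queries on the target $\varphi$. With probability $1-O(m/\sqrt n+m/L)$, it receives the same answers from the edited target. If this probability exceeds $2/3$, the algorithm cannot succeed with probability $2/3$ on both. □

We do not know whether Theorem 6a) has an analogue for adversarial counterexamples. An adversary may search all $2^n$ inputs for one that puts many unedited gates near their thresholds, and our counting argument then gives no useful bound. Is there a polynomial-time algorithm that revises almost every deep majority network, within the radius of Theorem 6, using $\mathrm{poly}(d,\log N)$ queries against such an adversary?
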